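# Two observations suffice for high-dimensional clustered max-stable distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

The homogeneous clustered max-stable distributions of Bienvenüe and Robert are generated by spectral random vectors whose blocks have Archimedean copulas. They are meant for large dimensions, but their statistical theory fixes the dimension and assumes identifiability. We ask how many max-stable observations are needed to learn the copula and the margin of a block nonparametrically when its size grows. Under mild tail conditions the answer is two, apart from an explicit exceptional family for which no finite number is enough. We construct an estimator based on two observations that is strongly consistent as the dimension tends to infinity. With one observation, distinct models have mutually singular limit distributions, and yet no estimator is consistent if the marginal scale is uncertain by an arbitrarily small amount. We also characterize the identifiable blocks of infinite size and show that, without tail conditions, no finite size guarantees identifiability.

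## 1 Introduction

In many sets of extreme data the variables far outnumber the observations. Maxima are recorded once a year, but for thousands of rain gauges or insurance contracts. Limit theorems for a fixed dimension and a growing sample say little about such data.

Bienvenüe and Robert [2] introduced the homogeneous clustered max-stable distributions for high-dimensional problems. The spectral random vector consists of independent blocks, each with an Archimedean copula and a common margin. They obtained the likelihoods and proved asymptotic normality for identifiable parametric models of fixed dimension (see also [5] for likelihood theory in fixed dimension). Identifiability is a real assumption, because many spectral vectors generate the same max-stable distribution ([12]).

A block extends to an exchangeable max-stable sequence. Such sequences are conditionally independent given a process that is infinitely divisible with respect to time ([9], [6]). Mai [7] proved that, when the spectral components are independent and identically distributed, the law of the sequence determines their margin. In [8] he gave a unique mixture representation of every exchangeable max-stable sequence. Whether an exchangeable law is determined by a finite-dimensional margin is studied in [13]. All these results start from a distribution, which amounts to having infinitely many observations.

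Inference from one max-stable observation has been developed in [3] for the scale and smoothness parameters of Brown–Resnick fields, through the local behavior of the paths. A block has no such local structure, and it is not ergodic.

In this paper we ask whether the copula and the margin of a block can be learned from a *fixed* number $n$ of observations as its size $m$ grows. There is reason to doubt it. Even if the spectral vectors were observed directly, $n$ of them would reveal only $n$ values of the frailty variable behind the copula. A max-stable vector, however, is built from infinitely many spectral vectors, and we show that they can be disentangled.

Our main result is that $n=2$ is enough (Proposition 3). The estimator is nonparametric in both the copula and the margin. One observation is not enough (Proposition 5), although it separates any two given models (Proposition 4). Under our tail conditions we also find exactly the blocks for which no $n$ is enough (Proposition 6). To our knowledge, no consistency result with bounded $n$ was known for these models.

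Section 2 studies identifiability and Section 3 gives the results for fixed $n$. Section 4 applies them to the families simulated in [2], one of which turns out not to be identifiable on its own. Section 5 states what remains open. All proofs are in the appendix.

## 2 Identifiability of homogeneous clustered max-stable distributions

### 2.1 Introduction

We consider one block. Let $W$ be a positive random variable (the frailty) with law $\rho$ and Laplace transform $\psi$. Let $C$ be the Archimedean copula with generator $\psi$, which exists in every dimension. Let $F$ be an absolutely continuous, strictly increasing distribution function on $(0,\infty)$ with finite mean $\sigma$. We call $(C,F)$ a *cluster* and put
$$\Lambda=\psi^{-1}\circ F,\qquad L(x)=\Lambda(e^x).$$
If the $E_j$ are independent standard exponential variables, independent of $W$, the variables $U_j=\Lambda^{-1}(E_j/W)$ have copula $C$ and margin $F$ ([10]). Given $W$, they are independent with distribution function $e^{-W\Lambda}$. The cluster determines $(W,\Lambda)$ up to the change $(cW,\Lambda/c)$, $c>0$.

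Let $\zeta_1>\zeta_2>\cdots$ be a Poisson process with intensity $ds/s^2$, and let $(W_k,(U_{kj})_{j\ge1})$ be independent copies of $(W,(U_j)_{j\geq1})$. The max-stable sequence $\mathbf Z=(Z_j)_{j\ge1}$ is defined by
$$Z_j=\max_{k\ge1}\zeta_kU_{kj}.$$
Its first $m$ components have tail-dependence function $V_*(\mathbf z)=\mathbb E[\max_{j\le m}U_j/z_j]$ and Fréchet margins with scale $\sigma$. In [2], $\sigma=1$. We leave $\sigma$ free, but only Proposition 5 depends on this freedom.

Put $T_k=\log\zeta_k$ and $N=\sum_kW_k\delta_{T_k}$. Given $N$, the variables $\log Z_j$ are independent with distribution function $e^{-H}$, where
$$H(x)=L*N(x)=\sum_{k\ge1}W_kL(x-T_k).\tag{2.1}$$
This representation is of the type used in [7] and [8]. The series converges almost surely, since $\int\mathbb E[1-e^{-WL(x-t)}]e^{-t}dt=\sigma e^{-x}$, and its sum is continuous.

By the Glivenko–Cantelli theorem, $H$ is a function of $\mathbf Z$, and the law of $\mathbf Z$ given $H$ does not depend on the cluster. The total variation distance between two laws of $\mathbf Z$ therefore equals that between the corresponding laws of $H$.

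### 2.2 Clusters of infinite size

Call a cluster *self-similar* if $\Lambda(z/c)=\kappa\Lambda(z)$ for some $c\ne1$, some $\kappa>0$ and all $z$. The following statement is a short consequence of the uniqueness argument in [6] and [8].

**Proposition 1** *The law of $\mathbf Z$ determines $(C,F)$ among all clusters if and only if the cluster is not self-similar.*

### 2.3 Clusters of finite size

No finite size can replace the infinite sequence in Proposition 1.

**Proposition 2** *Let $m\ge2$ and $\varepsilon>0$, and let $C_0,C_1$ be the copulas of any two clusters. There exist clusters $(\tilde C_0,\tilde F_0)$ and $(\tilde C_1,\tilde F_1)$, with unit means and not self-similar, such that*
$$\sup_{[0,1]^m}|\tilde C_i-C_i|<\varepsilon,\qquad i=0,1,$$
*and such that they give exactly the same distribution to $(Z_1,\dots,Z_m)$.*

Thus a nearly independent and a nearly comonotone Archimedean spectral vector can generate the same max-stable distribution. The proposition concerns a block observed alone, and not the joint fit of several blocks.

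## 3 Inference from a fixed number of observations

### 3.1 Assumptions

A *power sum* is a finite sum $R(z)=\sum_ic_iz^{-\beta_i}(\log z)^{p_i}$, with real $c_i,\beta_i$ and integers $p_i\ge0$. We use the following conditions.

- $C1$: $\mathbb E|\log W|<\infty$, and there exist $1<a<b$ such that $\mathbb E[W^{1/a}]<\infty$ and $\Lambda(z)=O(z^{-b})$ as $z\to\infty$.

- $C2$: For every power sum $R$, the function $\Lambda-R$ is either nonnegative for all large $z$ or nonpositive for all large $z$.

- $C3$: $\Lambda$ is not a power sum.

Condition $(C1)$ is a moment condition. Its second part holds if $1-\psi$ is regularly varying at $0$ with index $\gamma>0$ and $F$ has a finite moment of some order greater than one: take $a$ slightly above $1/\gamma$. Condition $(C2)$ only excludes persistent oscillations in the upper tail. Condition $(C3)$ cannot be dropped (Section 3.4).

### 3.2 Inference from two observations

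Two independent copies $\mathbf Z^{(1)},\mathbf Z^{(2)}$ of $\mathbf Z$ reveal $H_i=L*N_i$, $i=1,2$, where $L$, $N_1$ and $N_2$ are all unknown. This is a blind deconvolution problem. We borrow from signal processing the cross-relation between two coprime channels ([16]): any other explanation $H_i=\ell*\nu_i$ must satisfy
$$L*(N_1*\nu_2-N_2*\nu_1)=0.$$
We show that $L$ satisfies no nontrivial equation of this form, and that two independent Poisson configurations have no common factor. This determines $N_1$, whose masses form an infinite sample from $\rho$.

To handle finite $m$, we search through an increasing sequence of compact sets, in the spirit of [4]. A *candidate* is a triple $\xi=(\ell,\nu_1,\nu_2)$, where $\ell:\mathbb R\to[0,\infty]$ is nonincreasing and right-continuous and $\nu_i=\sum_{k\ge1}w_{ik}\delta_{t_{ik}}$. Let $\psi_{\xi,k}(r)=k^{-1}\sum_{j\le k}e^{-rw_{1j}}$. For an integer $M\ge1$, let $\mathcal K_M$ be the set of candidates that satisfy, for $i=1,2$ and $k\geq1$:

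- $K1$: For some $a\in[1,M]$, common to both values of $i$, $\sum_kw_{ik}e^{at_{ik}}\le M$ and $\ell(x)\le Me^{-(a+1/M)x}$ for $x\ge0$.

- $K2$: $|t_{ik}+\log k|\le Mk^{-1/3}$, $\ t_{ik}-t_{i,k+1}\ge1/(Mk^3)$ and $w_{ik}\ge e^{-k}/M$.

- $K3$: $|(t_{11}-t_{1k})-(t_{21}-t_{2l})|\ge1/(Mk^2l^2)$ for $k,l\ge2$.

- $K4$: $\sup_{r\ge0}|\psi_{\xi,k}(r)-\psi_{\xi,l}(r)|\le Mk^{-1/3}$ for $l\ge k$.

The sets $\mathcal K_M$ increase with $M$. By $(K4)$, $\psi_{\xi,k}$ converges uniformly to the Laplace transform $\psi_\xi$ of a positive random variable. Let $C_\xi$ be the copula with generator $\psi_\xi$, and let $F_\xi(z)=\psi_\xi(\ell(\log z))$.

Denote by $\mathbb F_{i,m}$ the empirical distribution function of $\log Z^{(i)}_1,\dots,\log Z^{(i)}_m$, and put
$$D_m(\xi)=\sum_{i=1}^2\int_{\mathbb R}\big|\mathbb F_{i,m}(x)-e^{-\ell*\nu_i(x)}\big|e^{-|x|}dx.$$
Let $\hat M_m$ be the smallest $M$ such that $D_m<m^{-1/3}$ somewhere on $\mathcal K_M$. Let $\hat\xi_m$ be the first candidate with this property in a fixed dense sequence of $\mathcal K_{\hat M_m}$, for the topology of Section 6.4. If there is no such $M$, take any fixed candidate from one of the sets $\mathcal K_M$. The estimators are
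$$\hat C_m=C_{\hat\xi_m},\qquad\hat F_m=F_{\hat\xi_m}.$$
They use no knowledge of $a$, $b$ or $\sigma$.

**Proposition 3** *Assume that $(C1)$, $(C2)$ and $(C3)$ hold. Almost surely, as $m\to\infty$,*
$$\sup_{z>0}|\hat F_m(z)-F(z)|\to0\qquad\text{and}\qquad\sup_{[0,1]^d}|\hat C_m-C|\to0\quad\text{for every }d.$$
*Moreover, for each $i$ and $k$, the position $t_{ik}$ of $\hat\xi_m$ converges to the logarithm of the $k$-th Poisson point of $\mathbf Z^{(i)}$.*

### 3.3 Inference from one observation

One observation is enough to decide between two given clusters.

**Proposition 4** *Assume that $(C,F)$ satisfies $(C1)$, $(C2)$ and $(C3)$, and that $(C',F')\ne(C,F)$ satisfies $(C1)$. Then the two laws of $\mathbf Z$ are mutually singular.*

It is nevertheless not enough for estimation, even when only two copulas are in competition.

**Proposition 5** *Let $\varepsilon>0$, and let $C\ne C'$ be Archimedean copulas whose frailties satisfy $\mathbb E|\log W|<\infty$ and have a finite moment of some positive order. Consider all clusters with copula $C$ or $C'$ that satisfy $(C1)$, $(C2)$, $(C3)$ and $|\sigma-1|<\varepsilon$. No estimator of the copula based on $Z_1,\dots,Z_m$ converges in probability to the true copula, as $m\to\infty$, for all these clusters.*

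The reason is that the margin may itself be built from a Poisson configuration, which can then exchange roles with $N$. That mutual singularity need not yield an estimator is known in abstract settings ([11]).

### 3.4 Discussion

**Power sums**

**Proposition 6** *Assume that $(C1)$ holds and that $\Lambda$ is a power sum. There exist clusters $(C_\varepsilon,F_\varepsilon)$ with mean $\sigma$, satisfying $(C1)$ and $(C2)$, such that $C_\varepsilon\ne C$ and their laws of $\mathbf Z$ converge in total variation to that of $(C,F)$ as $\varepsilon\to0$. Hence, for every fixed $n$, no estimator based on $n$ observations is consistent both at $(C,F)$ and at all these clusters.*

Under $(C1)$ and $(C2)$ there is thus a dichotomy: either two observations suffice, or no finite number does. The second case is not only a matter of identifiability. The cluster with $W=1$ and $\Lambda(z)=z^{-2}+z^{-3}$ is identifiable by Proposition 1, and Proposition 6 applies to it.

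**Several clusters**

In the model of [2], the components in each block form a cluster in our sense. Suppose that the partition is known, that the block sizes tend to infinity, and that each block satisfies $(C1)$–$(C3)$. Applying Proposition 3 to each block then gives a consistent estimator of the whole model from two observations.

## 4 Examples

The simulations in Section 4.3 of [2] use Gumbel and Clayton copulas with Log-normal, Weibull and Fréchet margins. The frailties are positive stable and Gamma, respectively. Both have a finite logarithmic moment and finite moments of small positive order.

**Log-normal and Weibull margins**

Since $1-\psi$ is concave, $\Lambda=O(1-F)$ at infinity, so $\Lambda$ decreases faster than every power. A nonzero power sum eventually has constant sign and dominates such a function. Conditions $(C1)$–$(C3)$ therefore hold with either copula. They also hold with the independence copula, which for Weibull margins gives the Galambos distribution.

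**Fréchet margins**

Let $F(z)=\exp(-(z/s)^{-\alpha})$ with $\alpha>1$. The Clayton copula with parameter $\theta$ gives $\Lambda(z)=\exp(\theta(z/s)^{-\alpha})-1$. This is a convergent series in $z^{-\alpha}$ with infinitely many nonzero terms, and $(C1)$–$(C3)$ hold.

The Gumbel copula with parameter $\theta$ gives $\Lambda(z)=(z/s)^{-\alpha\theta}$, which is self-similar. Here $U_j=sW^{1/(\alpha\theta)}E_j^{-1/(\alpha\theta)}$, so that
$$V_*(\mathbf z)=\sigma\Big(\sum_jz_j^{-\alpha\theta}\Big)^{1/(\alpha\theta)}.$$
Only the product $\alpha\theta$ is identifiable, whatever $m$ and $n$. This is Cluster 3 in Table 3 of [2]. The likelihood used in the first step of that experiment, where each block is fitted alone, cannot separate $\alpha_3$ from $\theta_3$. This remark does not concern the second, joint step.

## 5 Conclusion and discussion

For clustered max-stable distributions, dimension can take the place of replication. Two long max-stable vectors determine the copula, the margin and the individual Poisson points.

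Our results have three limitations. First, the estimator requires an infinite-dimensional search, and we prove no rate of convergence. Second, Proposition 5 does not cover a scale known exactly. Third, the clusters of Proposition 2 are not claimed to satisfy $(C1)$, and we do not know whether some finite $m$ gives identifiability under $(C1)$–$(C3)$.

## 6 Appendix

### 6.1 Proof of Proposition 1

Let $Q$ be the image of $\rho(dw)e^{-t}dt$ under the map $(w,t)\mapsto wL(\cdot-t)$, which takes values in the positive continuous functions. The finite-dimensional projections of $Q$ are the Lévy measures of the finite-dimensional distributions of $H$. Since $Q\{f:f(0)>\varepsilon\}<\infty$ for every $\varepsilon>0$, the law of $\mathbf Z$ determines $Q$.

Let a second cluster have the same $Q$. The two $\sigma$-compact sets that carry $Q$ must intersect, so $L'=cL(\cdot-\tau)$ for some $c$ and $\tau$. Rescaling $W'$, we may take $c=1$. If the first cluster is not self-similar, the map above is continuous and injective. Hence
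$$\rho(dw)e^{-t}dt=\rho'(dw)e^{-(t-\tau)}dt,$$
which gives $\tau=0$ and $\rho=\rho'$.

Conversely, suppose that $\Lambda(z/c)=\kappa\Lambda(z)$ with $c\ne1$. Then $\kappa\ne1$. Let $B$ be an independent Bernoulli variable with parameter $1/2$. The sequence $(c^BU_j/\mathbb E[c^B])_j$ has the same tail-dependence functions as $(U_j)_j$, and it comes from a cluster with frailty $\kappa^BW$. The law of $\log W+B\log\kappa$ is not a translate of that of $\log W$, as the moduli of their characteristic functions near $0$ show. The copulas therefore differ. ∎

### 6.2 Proof of Proposition 2

Write $|\mathbf u|=\sum_ju_j$. For a measure $\lambda$ on $(0,\infty)^m$, define its spectral measure on the unit simplex by
$$\Theta\lambda(A)=\int|\mathbf u|\,\mathbb I_{\{\mathbf u/|\mathbf u|\in A\}}\lambda(d\mathbf u).$$
The spectral measure of the law of $\mathbf U$ determines $V_*$. Let $\mathcal B$ be the Banach space of absolutely continuous, permutation invariant finite signed measures on the simplex, with the total variation norm.

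*Step 1: construction of $\Lambda$.* Let $\mathcal D$ be a countable set of laws, each having a continuous positive density on an interval $[1/p,2]$ and no mass elsewhere. Choose it so that its closure in total variation contains all absolutely continuous laws on $(0,2)$. Let $(\eta_l)$ list each member of $\mathcal D$ infinitely often.

The variables $G_j=-\log E_j$ are standard Gumbel. Let $g_l$ be the increasing $C^1$ function for which $e^{g_l(G_1)}$ has law $\eta_l$, and let $d_l$ be the length of its range.

Divide $[0,\infty)$ into consecutive intervals $I_1,J_1,I_2,J_2,\dots$, where $I_l$ has length $(l+1)(1+d_l)$ and $J_l=[s_l-l,s_l+l]$. Define a continuous increasing function $h$ as follows. For $y\le0$, $h(y)=y$. On $I_l$, $h$ is affine and increases by $1$. On $J_l$, $h=b_l+g_l(\cdot-s_l)$ for a constant $b_l$. Then $b_l\to\infty$ and, if $y_l$ is the left endpoint of $I_l$,
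$$h(y)-h(y_l)\le\frac{y-y_l}{l+1}\qquad\text{for }y\ge y_l.\tag{6.1}$$

Take $\Lambda(z)=\exp(-h^{-1}(\log z))$, so that $U_j=\exp h(\log W+G_j)$. By (6.1), $h(y)=o(y)$ at $+\infty$, which rules out self-similarity.

Let $\Theta_s$ be the spectral measure of the law of $(\exp h(s+G_j))_{j\le m}$. It belongs to $\mathcal B$ by (6.1), and its mass increases with $s$. The variables $\exp(h(s_l+G_j)-b_l)$ and $\exp g_l(G_j)$ agree when $|G_j|\le l$. By (6.1), both are bounded by the integrable variable $2e^{|G_j|/2}$. Therefore
$$\|e^{-b_l}\Theta_{s_l}-\Theta(\eta_l^{\otimes m})\|\to0.\tag{6.2}$$

*Step 2: for every $r\in\mathcal B$ and $\delta>0$ there is a signed measure $\pi$ with*
$$r=\int\Theta_s\,\pi(ds),\qquad\|\pi\|\le2\delta\|r\|,\qquad\int\|\Theta_s\|\,|\pi|(ds)<\infty.$$

Let $\|r\|=1$. The image $\lambda$ of $\frac23r(d\omega)\mathbb I_{\{1<\gamma<2\}}d\gamma$ under $(\omega,\gamma)\mapsto\gamma\omega$ is absolutely continuous, symmetric and carried by $(0,2)^m$. It satisfies $\|\lambda\|\le1$ and $\Theta\lambda=r$. On measures carried by $(0,2]^m$, $\Theta$ has norm at most $2m$.

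Averaging over small dyadic cubes approximates $\lambda$ by a symmetric combination of products of uniform laws, with norm at most $1$. Apply the polarization identity
$$\sum_{\tau}\lambda_{\tau(1)}\otimes\cdots\otimes\lambda_{\tau(m)}=\sum_{\varnothing\ne J\subset\{1,\dots,m\}}(-1)^{m-|J|}\Big(\sum_{j\in J}\lambda_j\Big)^{\otimes m},$$
where $\tau$ runs over the permutations. It shows that $\lambda$ is a limit of finite sums $\sum_qc_q\eta_{(q)}^{\otimes m}$ with $\eta_{(q)}\in\mathcal D$ and $\sum_q|c_q|\le(2m)^m$.

By (6.2), each $\Theta(\eta_{(q)}^{\otimes m})$ is approximated by $e^{-b_l}\Theta_{s_l}$ with $b_l$ as large as we wish. By homogeneity, for every $r\in\mathcal B$ we obtain a finitely supported $\pi_1$ such that
$$\Big\|r-\int\Theta_s\,d\pi_1\Big\|\le\frac{\|r\|}2,\qquad\|\pi_1\|\le\delta\|r\|,\qquad\int\|\Theta_s\|\,d|\pi_1|\le(2m+1)(2m)^m\|r\|.$$
Repeat the construction with the remainder and sum the resulting measures. This is the iteration of Banach and Mazur [1], and it gives $\pi$.

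*Step 3: conclusion.* Let $W_0,W_1$ be the frailties of $C_0,C_1$, and let $\mu_i$ be the law of $\min(\log W_i,s_0)$ with $s_0$ large. Apply Step 2 to $r=\int\Theta_s\,d(\mu_0-\mu_1)$. Then
$$\int\Theta_s\,d(\mu_0+\pi^-)=\int\Theta_s\,d(\mu_1+\pi^+),$$
and both sides are finite.

Normalize $\mu_0+\pi^-$ and $\mu_1+\pi^+$ and use them as laws of $\log W$. The two spectral vectors have finite means and proportional spectral measures. After each vector is divided by its mean, both spectral measures have mass $m$, so they are equal.

For large $s_0$ and small $\delta$, the new frailties are as close as we wish in total variation to $W_0$ and $W_1$. The same then holds for the vectors $(W/E_j)_{j\le m}$. Since copulas are Lipschitz, their copulas are uniformly close. ∎

### 6.3 Convolution equations

For $a\ge1$, let $\mathcal M_a$ be the set of signed measures $\Delta=\sum_kd_k\delta_{t_k}$ with finitely many atoms in each half-line $[t,\infty)$ and with $\sum_k|d_k|e^{at_k}<\infty$. This is an algebra under convolution, and it increases with $a$. The rightmost atom of a nonzero element is its *leading atom*. The leading atom of a convolution is the convolution of the leading atoms.

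Let $\mathcal F_a$ be the set of continuous real functions that are $O(e^{-bx})$ at $+\infty$ for some $b>a$. For $f\in\mathcal F_a$ and $\Delta\in\mathcal M_a$, the series $f*\Delta$ converges absolutely and belongs to $\mathcal F_a$. All convolutions below may therefore be rearranged. Put
$$\hat\Delta(u)=\sum_kd_ke^{ut_k}\quad(\operatorname{Re}u>a),\qquad\hat f(u)=\int_0^\infty f(x)e^{ux}dx.$$
The next lemma uses the classical transform method for mean-periodic functions ([14]).

**Lemma 7** *Let $f\in\mathcal F_a$ and $0\ne\Delta\in\mathcal M_a$ satisfy $f*\Delta=0$. Then $\hat f$ extends to a meromorphic function on $\mathbb C$. Its poles lie in $\operatorname{Re}u>a$, and only finitely many are real. A pole of order $p$ is a zero of $\hat\Delta$ of order at least $p$. If $\hat f$ has no pole, then $f=0$.*

*Proof:* After a translation and a scaling, $\Delta=\delta_0-\sum_kc_k\delta_{-\tau_k}$ with $0<\tau_1<\tau_2<\cdots$. We may assume that the sum is not empty. The equation reads
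$$f(x)=\sum_kc_kf(x+\tau_k).\tag{6.3}$$
Choose $b>a$ such that $\int_0^\infty|f(x)|e^{bx}dx<\infty$. For $a<\operatorname{Re}u<b$, integrating (6.3) gives
$$\hat\Delta(u)\hat f(u)=\Phi(u):=-\sum_kc_k\int_0^{\tau_k}f(y)e^{u(y-\tau_k)}dy.$$
On $\operatorname{Re}u>a$ we have $|e^{u(y-\tau_k)}|\le e^{a(y-\tau_k)}$ in these integrals, so $\Phi$ is holomorphic and bounded there. So is $\hat\Delta$, and there is $B>b$ such that $|\hat\Delta|\ge1/2$ on $\operatorname{Re}u\ge B$. The quotient $\Phi/\hat\Delta$ extends $\hat f$, and its real poles lie in $[b,B]$. This proves the statements about poles.

Now suppose that $\hat f$ is entire. It is bounded on $\operatorname{Re}u\le b$ and on $\operatorname{Re}u\ge B$. Suppose that $|\hat f(x_j+iy_j)|\to\infty$ with $x_j\to x\in[b,B]$. By Montel's theorem we may assume that $\hat\Delta(\cdot+iy_j)$ converges locally uniformly on $\operatorname{Re}u>a$. The limit has modulus at least $1/2$ on $\operatorname{Re}u\geq B$, so it does not vanish on some small circle around $x$. For large $j$, the functions $\hat f(\cdot+iy_j)$ are then uniformly bounded on this circle. By the maximum principle they are bounded inside it, which is a contradiction.

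Hence $\hat f$ is bounded, and therefore constant. The constant is $\lim_{u\to-\infty}\hat f(u)=0$. So $f=0$ on $[0,\infty)$, and (6.3) extends this to $\mathbb R$ in steps of length $\tau_1$. □

**Lemma 8** *Assume that $(C2)$ and $(C3)$ hold. If $L\in\mathcal F_a$, $\Delta\in\mathcal M_a$ and $L*\Delta=0$, then $\Delta=0$.*

*Proof:* Suppose that $\Delta\ne0$ and apply Lemma 7 to $L$. The transform of $x^pe^{-\beta x}$ is $p!/(\beta-u)^{p+1}$. Hence there is a real linear combination $R\in\mathcal F_a$ of such functions for which $\hat L-\hat R$ has no real pole. It involves only real poles $\beta$ of $\hat L$ and integers $p$ smaller than their orders. For each of its terms, the convolution with $\Delta$ equals
$$(-\partial_u)^p\big[e^{-ux}\hat\Delta(u)\big]_{u=\beta}=0.$$
Thus $f=L-R$ satisfies $f*\Delta=0$.

By $(C2)$, $f$ does not change sign near $+\infty$. Landau's theorem states that the abscissa of convergence of the Laplace transform of a nonnegative function, if finite, is a singular point ([15], Chapter II, Theorem 5b). As $\hat f$ has no real singularity, its integral converges everywhere and $\hat f$ is entire. Lemma 7 gives $L=R$, contrary to $(C3)$. □

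### 6.4 Proof of Proposition 3

Candidates converge if each $t_{ik}$ and $w_{ik}$ converges and $e^{-\ell}$ converges in $L^1(e^{-|x|}dx)$. The latter means that $\ell$ converges at the continuity points of the limit.

**Lemma 9** *The set $\mathcal K_M$ is compact and metrizable. On it, $\xi\mapsto\psi_\xi$ is continuous for the uniform norm, and $\xi\mapsto e^{-\ell*\nu_i}$ is continuous in $L^1(e^{-|x|}dx)$.*

*Proof:* By $(K1)$ and $(K2)$, each $t_{ik}$ lies in a compact interval, and each $w_{ik}$ lies in a compact interval of $(0,\infty)$. Helly's theorem applies to $\ell$. Along a subsequence on which the exponent $a$ converges, all constraints pass to the limit, by Fatou's lemma in the case of the sum in $(K1)$. This proves compactness.

Each $\psi_{\xi,k}$ depends continuously on $\xi$ in the uniform norm. By $(K4)$, so does $\psi_\xi$.

Along a convergent sequence of candidates, each term $w_{ik}\ell(x-t_{ik})$ converges for $x$ outside a countable set. If $t_{iK}\le x$, then $(K1)$ gives
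$$\sum_{k\ge K}w_{ik}\ell(x-t_{ik})\le M^2e^{M|x|}e^{-(x-t_{iK})/M}.$$
This bound tends to $0$ uniformly on $\mathcal K_M$, since $t_{iK}\le M-\log K$. So $\ell*\nu_i$ converges almost everywhere, and dominated convergence completes the proof. □

**Lemma 10** *Assume that $(C1)$ holds, with exponent $a$. Almost surely, $\xi_0=(L,N_1,N_2)$ belongs to some $\mathcal K_M$, $\psi_{\xi_0}=\psi$, and $\hat N_1$ and $\hat N_2$ are defined and have no common zero in $\operatorname{Re}u>a$.*

*Proof:* We have
$$\int\mathbb E[\min(1,We^{at})]e^{-t}dt=\frac a{a-1}\mathbb E[W^{1/a}]<\infty.$$
Hence $\sum_kW_ke^{aT_k}<\infty$ almost surely, and $(K1)$ holds for large $M$.

The variable $e^{-T_k}$ is a sum of $k$ independent standard exponential variables, so the law of the iterated logarithm gives the first part of $(K2)$. The variables $k(T_k-T_{k+1})$ are independent and standard exponential. The Borel–Cantelli lemma gives the second part, and also the third because $\mathbb E|\log W|<\infty$.

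For $k\ge2$, $T_1-T_k$ has a density bounded by $1$. The difference in $(K3)$ is therefore almost surely nonzero, and it is smaller than $(kl)^{-2}$ in modulus with probability at most $2(kl)^{-2}$. The Borel–Cantelli lemma gives $(K3)$.

The uniform distance between $\psi_{\xi_0,k}$ and $\psi$ is at most the Kolmogorov distance between $\rho$ and the empirical law of the first $k$ masses. By the Dvoretzky–Kiefer–Wolfowitz inequality, this is almost surely $O(\sqrt{\log k/k})$. This gives $(K4)$ and $\psi_{\xi_0}=\psi$.

Finally, fix $u$ with $\operatorname{Re}u>a$. Given the masses and the other points, $T_1$ has a density, and $|W_1e^{uT_1}|$ is strictly increasing in $T_1$. Hence $\Pr(\hat N_2(u)=0)=0$. Since $\hat N_1$ has countably many zeros and is independent of $N_2$, the last claim follows. □

**Lemma 11** *Assume that $(C1)$–$(C3)$ hold and that $\xi_0$ has the properties of Lemma 10. Let $\xi=(\ell,\nu_1,\nu_2)$ belong to some $\mathcal K_{M'}$ and satisfy $\ell*\nu_i=L*N_i$ almost everywhere for $i=1,2$. Then there is $c>0$ such that $\nu_i=cN_i$ and $\ell=L/c$. In particular, $(C_\xi,F_\xi)=(C,F)$.*

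*Proof:* The function $\ell*\nu_i$ is monotone and $H_i=L*N_i$ is continuous, so they agree everywhere. A jump of $\ell$ would be a jump of $H_1$, so $\ell$ is finite and continuous.

Let $a_*$ be the larger of $a$ and the exponent of $\xi$ in $(K1)$. All four measures belong to $\mathcal M_{a_*}$. One of $L$ and $\ell$ belongs to $\mathcal F_{a_*}$, hence so does $H_1$. Both $L$ and $\ell$ are bounded by a multiple of a translate of $H_1$, so both belong to $\mathcal F_{a_*}$. Now
$$L*N_1*\nu_2=\ell*\nu_1*\nu_2=L*N_2*\nu_1,$$
and Lemma 8 gives
$$N_1*\nu_2=N_2*\nu_1.\tag{6.4}$$

Compare the leading atoms in (6.4). There are $c>0$ and $\tau$, the same for $i=1,2$, such that $\nu_i$ and $c\delta_\tau*N_i$ have the same leading atom. Translate and scale each of the four measures so that its leading atom becomes $\delta_0$, and mark the results with a bar. With $\Delta_i=\bar\nu_i-\bar N_i$, equation (6.4) becomes
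$$\bar N_1*\Delta_2=\bar N_2*\Delta_1.$$
Thus either both $\Delta_i$ vanish, or they have the same leading atom $q\delta_x$, with $x<0$. If $q>0$, both $\bar\nu_1$ and $\bar\nu_2$ have an atom at $x$. If $q<0$, both $\bar N_1$ and $\bar N_2$ have one. Each possibility contradicts $(K3)$. Therefore $\nu_i=c\delta_\tau*N_i$, and the first part of $(K2)$ forces $\tau=0$.

The function $f=L-c\ell$ now satisfies $f*N_1=f*N_2=0$. By Lemma 7, a pole of $\hat f$ would be a common zero of $\hat N_1$ and $\hat N_2$ in $\operatorname{Re}u>a_*$. There is none, so $f=0$. Finally $\psi_\xi=\psi(c\,\cdot)$, which gives $C_\xi=C$ and $F_\xi=F$. □

We can now prove the proposition. By Lemma 9, $D_m$ is continuous on each $\mathcal K_M$, so $\hat\xi_m$ is well defined and measurable. The Dvoretzky–Kiefer–Wolfowitz inequality, applied conditionally on $N_i$, shows that almost surely
$$\sup_x|\mathbb F_{i,m}(x)-e^{-H_i(x)}|=O(\sqrt{\log m/m}).$$
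Hence $D_m(\xi_0)<m^{-1/3}$ for large $m$. By Lemma 10, $\xi_0\in\mathcal K_M$ for some random $M$. So for large $m$ we have $\hat\xi_m\in\mathcal K_M$ and $D_m(\hat\xi_m)<m^{-1/3}$.

By Lemma 9, every subsequence of $(\hat\xi_m)$ has a further subsequence that converges to a candidate $\xi$, and $\ell*\nu_i=H_i$ almost everywhere. Lemma 11 identifies this limit. Along the subsequence, the positions converge to the true ones, $\psi_{\hat\xi_m}\to\psi(c\,\cdot)$ uniformly, and the first component of $\hat\xi_m$ converges pointwise to $L/c$.

It follows that $\hat F_m\to F$ and $\hat C_m\to C$ pointwise. Both convergences are uniform, the first by monotonicity and the continuity of $F$, the second because copulas are equicontinuous. The limits do not depend on the subsequence, which completes the proof. ∎

### 6.5 Proof of Proposition 4

Let $P$ and $P'$ be the two laws of $e^{-H}$. Let $A$ be the set of pairs $(e^{-\ell*\nu_1},e^{-\ell*\nu_2})$, where $\xi$ ranges over the elements of $\bigcup_M\mathcal K_M$ with $\ell=L'$ and $\psi_\xi=\psi'$. By Lemma 9, $A$ is $\sigma$-compact and hence measurable.

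Lemma 10 gives $(P'\otimes P')(A)=1$, and Lemmas 10 and 11 give $(P\otimes P)(A)=0$. The square of the measure $P\wedge P'$ is dominated by both products, so it vanishes. Thus $P$ and $P'$ are mutually singular, and so are the laws of $\mathbf Z$. ∎

### 6.6 Proof of Proposition 5

Let $\mathcal N=(\zeta_k,W_k)_k$ and $\mathcal N'=(\zeta'_l,W'_l)_l$ be independent marked Poisson processes as in Section 2.1, whose marks are the frailties of $C$ and $C'$. For a constant $\gamma>0$, put
$$\Lambda_1(z)=\sum_lW'_le^{-\gamma z/\zeta'_l},\qquad\Lambda_2(z)=\sum_kW_ke^{-\gamma z/\zeta_k}.$$
Choose an integer $a\ge2$ such that both frailties have a moment of order $1/a$. For every integer $p\ge a$,
$$\Lambda_1(z)\le p!\,(\gamma z)^{-p}\sum_lW'_l(\zeta'_l)^p,$$
and the last series is almost surely finite, as in Lemma 10. So $\Lambda_1$ is smooth and strictly decreasing, it decreases faster than every power, and $\Lambda_1(0+)=\sum_lW'_l=\infty$.

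Since $1-\psi(r)\le r^{1/a}\mathbb E[W^{1/a}]$, the distribution function $F_1=\psi\circ\Lambda_1$ has a finite mean. As in Section 4, $(C,F_1)$ is almost surely a cluster that satisfies $(C1)$–$(C3)$. The same holds for $(C',F_2)$, where $F_2=\psi'\circ\Lambda_2$.

The mean of $F_1$ is $S/\gamma$, where $S$ depends only on $\mathcal N'$. Fix everything in $\mathcal N'$ except $\zeta'_1$, which then has a positive density on $(\zeta'_2,\infty)$. The variable $S$ is continuous in $\zeta'_1$ and tends to infinity with it. So for all large $\gamma$, the event $A_1$ that the mean of $F_1$ lies in $(1-\varepsilon,1+\varepsilon)$ has positive probability. The same is true of the corresponding event $A_2$ for $F_2$. Fix such a $\gamma$. The two events are independent, so $\Pr(A_1\cap A_2)>0$.

Given $(\mathcal N,\mathcal N')$, let the $Z_j$ be independent with distribution function $e^{-\Xi}$, where
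$$\Xi(z)=\sum_{k,l}W_kW'_l\,e^{-\gamma z/(\zeta_k\zeta'_l)}=\sum_kW_k\Lambda_1(z/\zeta_k)=\sum_lW'_l\Lambda_2(z/\zeta'_l).$$
By (2.1), given $\mathcal N'$ the sequence $\mathbf Z$ is generated by the cluster $(C,F_1)$. Given $\mathcal N$, it is generated by $(C',F_2)$. By dominated convergence, a consistent estimator would converge in probability to $C$ on $A_1$ and to $C'$ on $A_2$. This is impossible because $\Pr(A_1\cap A_2)>0$. ∎

### 6.7 Proof of Proposition 6

The translates of $L$ span a space $\mathcal E$ of finite dimension $d$. It is closed under pointwise limits, so it contains $H$ and is stable under differentiation. Its elements vanish at $+\infty$, so differentiation is a bijection of $\mathcal E$. Hence the translates of the derivative of $L$ also span $\mathcal E$.

It follows that, for positive $w_k$, the analytic map
$$(t_1,\dots,t_d)\mapsto\sum_{k\le d}w_kL(\cdot-t_k)$$
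has a Jacobian that is not identically zero, and is therefore nonzero almost everywhere. Given the masses and the other points, $(T_1,\dots,T_d)$ has a density. So $H$ has a density on $\mathcal E$.

Let $B$ be an independent Bernoulli variable with parameter $\varepsilon\in(0,1)$. Keep $\Lambda$ and replace $W$ by $2^BW$. As in Section 6.1, the new copula $C_\varepsilon$ differs from $C$. Since $1-\psi(2r)\le2(1-\psi(r))$, the new mean lies in $[\sigma,(1+\varepsilon)\sigma]$. Splitting the Poisson points according to $B$ shows that the new process (2.1) is distributed as
$$H(\cdot-\log(1-\varepsilon))+2\tilde H(\cdot-\log\varepsilon),$$
where $\tilde H$ is an independent copy of $H$. Restoring the mean $\sigma$ adds a translation that tends to $0$, and it preserves $(C1)$ and $(C2)$.

The resulting process has the form $A_\varepsilon H+Y_\varepsilon$. Here $A_\varepsilon$ is a linear map of $\mathcal E$ that tends to the identity, and $Y_\varepsilon$ is independent of $H$ and tends to $0$ in probability. Because $H$ has a density, the law of this process converges to that of $H$ in total variation.

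For fixed $n$ and small $\varepsilon$, the laws of $n$ observations under $(C,F)$ and $(C_\varepsilon,F_\varepsilon)$ are therefore not mutually singular. An estimator consistent under both would converge almost surely, along a subsequence, to two different limits. That would make the two laws singular. ∎
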